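\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\title{Liquid Time-constant Recurrent Neural Networks\\ as Universal Approximators for All Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal approximation theorems for liquid time-constant (LTC) and other continuous-time recurrent neural networks (RNNs) either stop at a finite time or restrict the dynamics of the target. We remove both restrictions. Every bounded flow of a locally Lipschitz vector field in $\R^n$, chaotic or not, can be approximated by the output units of an LTC network, uniformly over all $t\ge0$ and over a compact set of initial values. The hidden state is initialized by a $C^r$ function of the initial value, for any prescribed finite $r$, and the number of hidden units depends only on $n$ and $r$. We also determine exactly which families of trajectories can be approximated in this way. Finally, we show that the regularity is sharp: already for bistable planar systems, neither affine nor $C^\infty$ initializations suffice.
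\end{abstract}

\section{Introduction}

Continuous-time recurrent neural networks (CTRNNs) can follow the trajectories of any smooth dynamical system on a given interval $[0,T]$ \citep{fn}. \citet{h18,h21} introduced LTC networks, whose synapses are conductances, and gave the corresponding theorem for them. They were motivated by the hope that few such units suffice. These results approximate the vector field and then apply Gronwall's inequality. The error bound therefore grows exponentially with $T$, and the network is rebuilt when the horizon or the accuracy changes.

The known results on $[0,\infty)$ rely on the target to damp the error. They cover stable systems \citep{hr}, random systems that contract on average \citep{bishop}, and filters with fading memory \citep{go,aor}. \citet{sp} reach classes of multistable systems, such as Morse--Smale systems, after discarding a set of initial values of small measure. In another direction, \citet{bp} construct one polynomial differential equation whose solutions approximate any single continuous curve for all time. That equation has unbounded states, and the result does not give an initial state that varies smoothly over a family of curves. Fixed-size RNNs that approximate a static function by running longer are studied by \citet{ahb}.

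We prove that the approximation theorem for LTC networks holds with $T=\infty$ for every bounded flow. No stability is assumed, no initial value is discarded, and time is not reparametrized. The size of the network depends neither on the system nor on the accuracy. The proof uses a freedom present in the finite-time theorems, namely the choice of the initial hidden state. We build a fixed hidden circuit that unfolds its initial state into an infinite sequence of corrections to the output. The main difficulty is that these corrections depend more and more sharply on the initial value of the target, while the state that stores all of them must depend on it smoothly.

We first recall the model (Sec.~2). We then prove the approximation theorem and describe everything that LTC networks can approximate for all time (Sec.~3). Last, we prove bounds showing that some such use of the initial state cannot be avoided (Sec.~4).

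\section{Liquid Time-constant RNNs}

Throughout, $|\cdot|$ is the maximum norm or the associated operator norm. An LTC RNN with $n$ output units and $N$ hidden units has potentials $v\in\R^{n+N}$ that obey
\begin{equation}\label{ltc}
C_{m_i}\dot v_i=G_{Leak_i}(V_{Leak_i}-v_i)+\sum_j w_{ij}\,\sigma\big(\gamma_{ij}(v_j+\mu_{ij})\big)(E_{ij}-v_i)+\sum_j\hat w_{ij}(v_j-v_i).
\end{equation}
Here $\sigma(t)=1/(1+e^{-t})$, $C_{m_i},G_{Leak_i}>0$ and $w_{ij},\hat w_{ij}\ge0$. The two sums are the chemical synapses and the gap junctions. The networks we construct have no gap junctions and no synapses leaving an output unit. Our negative results allow both.

\textit{State bounds --} Suppose that $R$ bounds all $|V_{Leak_i}|$ and $|E_{ij}|$. On a face $v_i=\pm R$ of the cube $[-R,R]^{n+N}$, no current in Eq.~\ref{ltc} points outward. Hence the cube is forward invariant (compare Lemma~3 of \citealp{h18}).

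\textit{Initializations --} Let $D\subset\R^d$ be compact. An \emph{initialization} is a map $h:D\to\R^{n+N}$. It is $C^r$ if it is the restriction of a $C^r$ map on $\R^d$. We write $u(t,p)\in\R^n$ for the output potentials of the solution with $v(0)=h(p)$. The network \emph{$\epsilon$-tracks} a family of curves $x:[0,\infty)\times D\to\R^n$ if
\[
\sup_{p\in D}\ \sup_{t\ge0}\ |x(t,p)-u(t,p)|<\epsilon .
\]

\textit{Tanh sums --} A \emph{tanh sum} of width $J$ is a map $f(z)=\sum_{j=1}^J b_j\tanh(c_j\cdot z+\mu_j)$ with vector coefficients $b_j$. We put $\|f\|=\sum_j|b_j|$. Every smooth map can be approximated by tanh sums, together with its first derivatives, uniformly on any compact set \citep[Theorem~3]{hornik}.

The next lemma realizes systems built from tanh sums exactly. It combines the linear change of variables of \citet{fn} with the familiar device of pairing an excitatory and an inhibitory synapse.

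\begin{lemma}\label{embed}
Let $\nu_1,\nu_2>0$. Let $f:\R^n\to\R^n$ and $(Z,O):\R^m\to\R^m\times\R^n$ be tanh sums of widths $J_1\ge0$ and $J_2$. For every small $\omega>0$ there are an LTC RNN with $2J_1+2J_2$ hidden units and a linear map $(u,z)\mapsto v$ that sends each solution of
\begin{equation}\label{add}
\dot u=-\nu_1u+f(u)+O(z),\qquad \dot z=-\nu_2z+Z(z)
\end{equation}
to a solution of the network with output $u$. Only $2J_2$ of the potentials involve $z$. If these are given arbitrary initial values instead, then still
\begin{equation}\label{arb}
|\dot u+\nu_1u-f(u)|\le\|O\|+\omega J_2|u|.
\end{equation}
\end{lemma}

\begin{proof}
We assign a linear functional $\ell$ to each unit. The first group of units consists of the outputs, with functionals $u_i$, and of a pair $j^\pm$ with functionals $\pm c_j\cdot u$ for each term of $f$. The second group consists of a pair $j^\pm$ with functionals $\pm c_j\cdot z$ for each term of $(Z,O)$.

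Units of the first group receive synapses from all pairs and have leak conductance $\nu_1-(J_1+J_2)\omega$. Units of the second group receive synapses from the pairs of that group and have leak conductance $\nu_2-J_2\omega$. All capacitances are $1$ and all leak potentials are $0$.

Consider a unit with functional $\ell$ and potential $v$. Let $b_j$ be the coefficient of the $j$th term in the equation for $u$ or for $z$, according to the group of this unit. Its synapse from $j^\pm$ has weight $\omega$, slope $2$, bias $\pm\mu_j$ and reversal potential $\pm\ell(b_j)/\omega$. With $\sigma_j^\pm=\sigma(2(v_{j^\pm}\pm\mu_j))$, the pair delivers the current
\[
\ell(b_j)(\sigma_j^+-\sigma_j^-)-\omega(\sigma_j^++\sigma_j^-)\,v .
\]
If $v_{j^-}=-v_{j^+}$, this equals $\ell(b_j)\tanh(v_{j^+}+\mu_j)-\omega v$. Summing over $j$ proves the first claim.

Whatever the second group does, every unit of the first group obeys $\dot v=\ell(I(t))-G(t)v$, with the same $I(t)\in\R^n$ and $G(t)\in\R$. So the relations $v=\ell(u)$ persist in the first group. Eq.~\ref{arb} follows, since $|\sigma_j^+-\sigma_j^-|\le1$ and $|\sigma_j^++\sigma_j^--1|\le1$ for the pairs of the second group.
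\end{proof}

\section{Liquid time-constant RNNs are universal approximators for all time}

\begin{theorem}\label{main}
For all integers $n,r\ge1$ there are constants $N_0$ and $C_*$ with the following property. Let $S\subset\R^n$ be open, let $F:S\to\R^n$ be locally Lipschitz, and let $D\subset S$ be compact. Suppose that the solutions $x(t,p)$ of $\dot x=F(x)$, $x(0,p)=p\in D$, stay in a compact set $\Omega\subset S$ for all $t\ge0$. Let $\epsilon>0$.
\begin{enumerate}
\item[(a)] There are an LTC RNN with $n$ output units and $N_0$ hidden units, and a $C^r$ initialization with $u(0,p)=p$, such that
\[
\sup_{p\in D}\ \sup_{t\ge0}\ |x(t,p)-u(t,p)|<\epsilon .
\]
\item[(b)] Let $\tilde F(x)=-\nu_1x+f(x)$, where $\nu_1>0$ and $f$ is a tanh sum of width $J$. Suppose that $|F-\tilde F|\le\eta$ on $\Omega$, with $\eta>0$. Then the conclusion of (a) holds for a network with $N_0+2J$ hidden units that also satisfies
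\[
|\dot u-F(u)|\le C_*\eta\qquad\text{whenever }u\in\Omega .
\]
This last bound remains true when the $N_0$ units are started from arbitrary potentials.
\end{enumerate}
\end{theorem}

Part (b) says that any such model of the vector field becomes valid for all time once a fixed number of units is attached to it. The added units alter the model only by a constant multiple of its own error.

We prepare the proof with three lemmas. Lemma~\ref{code} writes discrete data into smooth functions in a way that can be undone. It uses the $2d+1$ staggered grids of Kolmogorov's superposition theorem \citep{kol,ostrand}. Lemma~\ref{orbit} stores infinitely many such functions in one state. Storing data in the digits of a potential goes back to \citet{ss}. Our proof is a shadowing argument \citep{pil}, in which smoothness comes from a gap between expansion rates, as in \citet{hps}. Lemma~\ref{circuit} passes to continuous time by the two-register method of \citet{bran}.

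Fix $d,n,r\ge1$. For Theorem~\ref{main} we will take $d=n$. Set
\[
K=2d+1,\quad B=2^{K+n},\quad a=\frac1{4KB},\quad \Lambda=13KB,\quad A=\Lambda+1,\quad M=4A^{r+1}.
\]
For $j=1,\dots,K$, \emph{grid $j$} consists of the translates of $[0,1]^d$ by the vectors of $\Z^d+\frac jK(1,\dots,1)$. The cubes of these grids are called \emph{cells}. A \emph{program} is a sequence $\pi=(\pi_k)_{k\ge0}$ in which $\pi_k$ assigns a vector $\pi_k(Q)\in\{-1,1\}^n$ to every cell $Q$. We call $k$ the \emph{level}.

\begin{lemma}\label{code}
There are smooth maps $\Psi:(\R/\Z)^d\times\R^K\times\R^K\to\R^K$ and $Y:\R^K\to\R^n$ such that every program has smooth functions $s_k:\R^d\to[0,B]^K$, $k\ge0$, with the following properties.
\begin{enumerate}
\item[(i)] $s_k$ depends only on $\pi_0,\dots,\pi_k$. Its derivatives of each order are bounded independently of $k$ and $\pi$.
\item[(ii)] If $|y-s_k(\theta)|\le\frac14$ and $\pi_k(Q)_i$ has the same value for all cells $Q\ni\theta$, then $Y_i(y)$ equals that value.
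\item[(iii)] If $|\theta'-\Lambda\theta|\le1$, $|y-s_k(\theta)|\le\frac14$ and $|\xi-s_{k+1}(\theta')|\le\frac14$, then $\Psi(\theta,y,\xi)=y-s_k(\theta)$.
\end{enumerate}
\end{lemma}

Property (iii) is the essential one. A smooth function that carries discrete data must pass through intermediate values, and there it cannot be recovered by rounding. We let the next level, which lives on finer cells, carry the missing information.

\begin{proof}
\emph{Shells.} Let $\rho_j(\theta)=\min_i\dist(\theta_i-j/K,\Z)$. This function is $1$-Lipschitz and vanishes on the cell boundaries of grid $j$. Call grid $j$ \emph{clear} at $\theta$ if $\rho_j(\theta)\ge1/(2K)=2Ba$. Each coordinate of $\theta$ prevents at most one grid from being clear. So at least $d+1$ grids are clear at every point.

For $b=1,\dots,B$, choose a smooth $\Z^d$-periodic function $\chi_{j,b}:\R^d\to[0,1]$ that is $0$ where $\rho_j\le(2b-1)a$ and $1$ where $\rho_j\ge2ba$. For a cell $Q$ of grid $j$, the \emph{shell} $(Q,b)$ is the set
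\[
\{\theta\in Q:(2b-1)a\le\rho_j(\theta)\le2ba\}.
\]
Distinct shells of one grid are at distance at least $a$ from each other.

\emph{Symbols.} Identify $\{1,\dots,B\}$ with $\{0,1\}^K\times\{-1,1\}^n$, so that a symbol consists of $K$ flags and $n$ signs. We give each cell $Q$ a symbol $c_k(Q)$ with signs $\pi_k(Q)$. At level $0$ all flags are $0$. To define the flags of $c_{k+1}(Q')$, consider
\[
Q'^*=\{\theta:\dist(\Lambda\theta,Q')\le1\}.
\]
This set has diameter $3/\Lambda<a$, so it meets at most one shell $(Q,b)$ of grid $j$. Flag $j$ is $1$ if there is such a shell and $b\le c_k(Q)$. Otherwise it is $0$.

For $\theta$ in a cell $Q$ of grid $j$, put
\[
s_{k,j}(\theta)=\sum_{b\le c_k(Q)}\chi_{j,b}(\theta),\qquad \bar\chi_j(\theta)=\sum_{b\le B}\chi_{j,b}(\theta).
\]
The function $s_{k,j}$ vanishes near the cell boundaries, and on each cell it is one of $B$ fixed smooth periodic functions. This gives (i). If grid $j$ is clear at $\theta\in Q$, then $s_{k,j}(\theta)=c_k(Q)$.

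\emph{Reading by majority.} Let $\phi:\{1,\dots,B\}\to\{0,1\}$. Extend it to a smooth function $\R\to[0,1]$ that is constant on $[c-\frac14,c+\frac14]$ for each symbol $c$. Let $H$ be smooth, with $H=0$ on $(-\infty,d]$ and $H=1$ on $[d+1,\infty)$. Define
\[
\operatorname{maj}_\phi(y)=H\Big(\sum_{j=1}^K\phi(y_j)\Big).
\]
Suppose that $|y-s_k(\theta)|\le\frac14$ and that $\phi(c_k(Q))$ has the same value for all $Q\ni\theta$. At least $d+1$ of the $2d+1$ summands then have this value, and so does $\operatorname{maj}_\phi(y)$. We obtain (ii) with $Y_i=2\operatorname{maj}_\phi-1$, where $\phi$ indicates that sign $i$ is $+1$.

\emph{Erasing.} Let $m_j=\operatorname{maj}_\phi$, where $\phi$ is flag $j$. Let $\psi$ be smooth and $1$-periodic, with $\psi(t)=t$ for $|t|\le\frac14$. Define
\[
\Psi_j(\theta,y,\xi)=(1-m_j(\xi))\,\psi(y_j)+m_j(\xi)\,\psi\big(y_j-\bar\chi_j(\theta)\big),
\]
and assume the hypotheses of (iii).

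If $\theta$ lies in no shell of grid $j$, then $s_{k,j}(\theta)$ and $\bar\chi_j(\theta)$ are integers. Both values of $\psi$ equal $y_j-s_{k,j}(\theta)$, and $m_j(\xi)$ does not matter.

Suppose instead that $\theta$ lies in the shell $(Q,b)$ of grid $j$. Then $\chi_{j,b'}(\theta)\in\{0,1\}$ for all $b'\ne b$. Every cell $Q'\ni\theta'$ has $\theta\in Q'^*$, so all these cells carry the same flag $j$ at level $k+1$. If $b>c_k(Q)$, then $m_j(\xi)=0$ and $s_{k,j}(\theta)$ is an integer. If $b\le c_k(Q)$, then $m_j(\xi)=1$ and $s_{k,j}(\theta)-\bar\chi_j(\theta)$ is an integer. In both cases $\Psi_j=y_j-s_{k,j}(\theta)$.
\end{proof}

Next we iterate a map that erases one level and amplifies the remainder. A network realizes this map only approximately and with auxiliary variables, so we allow for both. On the domain
\[
\mathcal X=\R^d\times[-\tfrac12,\tfrac12]^{3d}\times[-1,B+1]^K\times[-1,B+1]^K\times[-1,1]^{2K}
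\]
of points $X=(\theta,\varrho,y,\xi,\varsigma)$, consider
\begin{equation}\label{map}
\begin{gathered}
\theta^+=\Lambda\theta+e_1(\theta,\varrho),\qquad \varrho^+=e_2(\theta,\varrho),\\
y^+=\xi+e_3(X),\qquad \xi^+=M^2\Psi(\theta,y,\xi)+e_4(X),\qquad \varsigma^+=e_5(X).
\end{gathered}
\end{equation}

\begin{lemma}\label{orbit}
Suppose that $e_1,\dots,e_5$ are smooth and $\Z^d$-periodic in $\theta$, with supremum norms and Lipschitz constants at most $1/M$. Let $(\theta_k(p),\varrho_k(p))$ be the orbit of $(p,0)$ under the first line of Eq.~\ref{map}. Then
\begin{equation}\label{expand}
|\theta_k(p)-\theta_k(p')|\ge2^k|p-p'| .
\end{equation}
For every program $\pi$ and every $p\in\R^d$, this orbit extends to an orbit $(X_k^\pi(p))_{k\ge0}$ of Eq.~\ref{map} in $\mathcal X$ such that:
\begin{enumerate}
\item[(i)] $|y_k-s_k(\theta_k(p))|\le\frac14$ for all $k$;
\item[(ii)] $X_0^\pi$ is a $C^r$ function of $p$;
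\item[(iii)] if $\pi$ and $\pi'$ agree below level $k$ and $|\theta_k(p)-\theta_k(p')|\le1$, then
\[
|X_l^\pi(p)-X_l^{\pi'}(p')|\le C\,2^{l-k}\qquad(0\le l\le k).
\]
\end{enumerate}
Here and in the proof, $C$ denotes constants that do not depend on the levels, points or programs.
\end{lemma}

\begin{proof}
Let $\Delta$ denote differences between the orbits of $(p,0)$ and $(p',0)$. By induction,
\begin{equation}\label{cone}
|\Delta\varrho_k|\le|\Delta\theta_k|,\qquad|\Delta\theta_{k+1}|\ge(\Lambda-1)|\Delta\theta_k|\ge2|\Delta\theta_k| .
\end{equation}
This gives Eq.~\ref{expand}. We also have
\begin{equation}\label{base}
|\partial_p^l(\theta_k,\varrho_k)|\le CA^{lk}\qquad(1\le l\le r+1).
\end{equation}
Indeed, the first line of Eq.~\ref{map} has derivative of norm at most $A$, which settles $l=1$. Its higher derivatives are bounded. For $l\ge2$, the chain rule and induction on $l$ show that the left side $b_k$ of Eq.~\ref{base} satisfies $b_{k+1}\le Ab_k+CA^{lk}$. Since $A^l\ge2A$, Eq.~\ref{base} follows.

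\emph{Existence.} Write $\bar s_k=s_k(\theta_k(p))$. We look for an orbit of the form
\begin{equation}\label{ansatz}
y_k=\bar s_k+\alpha_k/M,\qquad \xi_k=\bar s_{k+1}+\beta_k,
\end{equation}
where $U_k=(\alpha_k,\beta_k,\varsigma_k)$ satisfies $|U_k|\le\frac14$, and $\varsigma_0=0$. The corresponding points $X_k$ lie in $\mathcal X$ and satisfy (i). By Lemma~\ref{code}(iii), $M^2\Psi(\theta_k,y_k,\xi_k)=M\alpha_k$. So they form an orbit exactly when
\begin{equation}\label{fix}
\alpha_k=\frac{\bar s_{k+2}+\beta_{k+1}-e_4(X_k)}M,\qquad
\beta_k=\frac{\alpha_{k+1}}M-e_3(X_k),\qquad
\varsigma_k=e_5(X_{k-1}),
\end{equation}
where $e_5(X_{-1})$ means $0$. Write Eq.~\ref{fix} as $U_k=\Phi_k^\pi(p,U)$. The function $\Phi_k^\pi$ involves only $U_{k-1},U_k,U_{k+1}$, and it is $(2/M)$-Lipschitz in them. Also $|\Phi_k^\pi|\le(B+1)/M\le\frac14$. Hence $\Phi^\pi(p,\cdot)$ is a contraction of the set of sequences with $\sup_k|U_k|\le\frac14$. Its fixed point defines $X_k^\pi(p)$.

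\emph{Smoothness.} The iterates $U^{(0)}=0$, $U^{(i+1)}(p)=\Phi^\pi(p,U^{(i)}(p))$ have smooth components and converge uniformly to the fixed point. By Eq.~\ref{base} and Lemma~\ref{code}(i), a partial derivative of $\Phi_k^\pi$ of total order at most $r+1$, and of order $l$ in $p$, is bounded by $CA^{lk}$. Put
\[
\Gamma_l^{(i)}=\sup_{k,p}A^{-lk}\,|\partial_p^lU_k^{(i)}(p)| .
\]
We show by induction on $l=1,\dots,r+1$ that $\Gamma_l^{(i)}$ is bounded in $i$.

In the chain rule for $\partial_p^lU_k^{(i+1)}$, the term that contains $\partial_p^lU^{(i)}$ is at most $(2/M)A^{l(k+1)}\Gamma_l^{(i)}$. Every other term is a partial derivative of $\Phi_k^\pi$ applied to derivatives of $U^{(i)}_{k-1},U^{(i)}_k,U^{(i)}_{k+1}$ of orders less than $l$. The orders in $p$ add up to $l$, so such a term is at most $CA^{lk}$, with $C$ independent of $i$. By the choice of $M$,
\[
\Gamma_l^{(i+1)}\le\frac{2A^l}M\,\Gamma_l^{(i)}+C\le\frac12\Gamma_l^{(i)}+C,
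\]
which completes the induction. Thus the functions $U_0^{(i)}$ are bounded in $C^{r+1}$. By the Arzel\`a--Ascoli theorem their limit is $C^r$. This proves (ii).

\emph{Locality.} Assume the hypotheses of (iii). By Eq.~\ref{cone}, $|\Delta\theta_l|$ and $|\Delta\varrho_l|$ are at most $2^{l-k}$ for $l\le k$. For $l<k$ the two programs have the same function $s_l$. So the two values of $\bar s_l$ differ by at most $C2^{l-k}$ for $l<k$, and also for $l\ge k$ because they are bounded. It follows that, for every admissible $U$,
\[
|\Phi_l^\pi(p,U)-\Phi_l^{\pi'}(p',U)|\le C2^{l-k}\qquad(l\ge0),
\]
where for $l>k$ we only use that both terms are bounded. If $U$ and $U'$ are the two fixed points, the finite number $\Theta=\sup_l2^{k-l}|U_l-U_l'|$ satisfies $\Theta\le(4/M)\Theta+C$. Hence $\Theta\le2C$, and (iii) follows from Eq.~\ref{ansatz}.
\end{proof}

\begin{lemma}\label{circuit}
There are constants $m$, $\nu>0$ and $C_0\ge1$, a tanh sum $(Z,O):\R^m\to\R^m\times\R^n$ with $\|O\|\le C_0$, and maps $\theta_k:\R^d\to\R^d$ satisfying Eq.~\ref{expand}, all depending only on $d,n,r$, with the following property. For every program $\pi$ there is a $C^r$ map $z_0^\pi:\R^d\to\R^m$ such that the signals
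\[
o^\pi(t,p)=O(z(t)),\qquad\text{where }\ \dot z=-\nu z+Z(z),\quad z(0)=z_0^\pi(p),
\]
satisfy:
\begin{enumerate}
\item[(i)] if $\pi_k(Q)_i=\iota$ for all cells $Q\ni\theta_k(p)$, then $\iota\int_k^{k+1}o_i^\pi(t,p)\,dt\ge\frac12$;
\item[(ii)] if $\pi$ and $\pi'$ agree below level $k$ and $|\theta_k(p)-\theta_k(p')|\le1$, then
\[
|o^\pi(t,p)-o^{\pi'}(t,p')|\le C_02^{t-k}\qquad(0\le t\le k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The state is $z=(c,q,\hat q)$. It consists of a clock $c\in\mathbb C$, a register $q=(\zeta,y,\xi)\in\mathbb C^d\times\R^K\times\R^K$, and a second register $\hat q=(\hat\zeta,\hat y,\hat\xi)$ of the same shape. Where all $\zeta_i\ne0$, we describe $(q,\hat q)$ by $y$, $\xi$ and
\[
\theta=\frac{\arg\zeta}{2\pi}\bmod\Z^d,\qquad \varrho=\big((|\zeta_i|-1)_i,\ \hat\zeta-\zeta\big),\qquad \varsigma=(\hat y-y,\ \hat\xi-\xi).
\]
Here $|\zeta_i|$, and $|c|$ below, are complex moduli. In these coordinates $\mathcal X$ describes a compact set of pairs $(q,\hat q)$.

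Let $P$ be a smooth map which, wherever all $|\zeta_i|\ge\frac14$, is given by
\[
P(q)=\Big(\big((\zeta_i/|\zeta_i|)^\Lambda\big)_i,\ \xi,\ M^2\Psi(\theta,y,\xi)\Big).
\]
We choose it so that its first component depends only on $\zeta$. The map $(q,\hat q)\mapsto(P(q),P(q))$ is Eq.~\ref{map} with all $e_i=0$. Therefore Lemma~\ref{orbit} applies to every smooth map that is close enough to it in $C^1(\mathcal X)$ and whose $(\zeta,\hat\zeta)$ components depend only on $(\zeta,\hat\zeta)$.

\emph{A smooth flow.} Choose smooth gates $a_1,a_2:\mathbb C\to[0,\infty)$, supported in the upper and the lower half-plane respectively, with $\int_0^1a_j(e^{2\pi\mathrm it})\,dt=1$. For $\kappa>0$ consider
\begin{equation}\label{ideal}
\dot c=(2\pi\mathrm i+1-|c|^2)c,\qquad \dot{\hat q}=\kappa\,a_1(c)(P(q)-\hat q),\qquad \dot q=\kappa\,a_2(c)(\hat q-q).
\end{equation}
Start at $c=1$, so that $c(t)=e^{2\pi\mathrm it}$. Then $q$ is constant on $[0,\frac12]$ and $\hat q$ is constant on $[\frac12,1]$. Hence
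\[
\hat q(1)=P(q(0))+e^{-\kappa}\big(\hat q(0)-P(q(0))\big),\qquad q(1)=\hat q(1)+e^{-\kappa}\big(q(0)-\hat q(1)\big),
\]
and $\int_0^1a_1(c)Y(y)\,dt=Y(y(0))$. Fix $\kappa$ so large that this time-one map satisfies the hypotheses of Lemma~\ref{orbit} with $1/(2M)$ in place of $1/M$.

\emph{Approximation.} Write Eq.~\ref{ideal} as $\dot z=-z+W(z)$. Take a ball whose interior contains all its trajectories from $\{1\}\times\mathcal X$ up to time $2$. On this ball, approximate $W$ in $C^1$ by a tanh sum $\tilde W$. We do so one component at a time, using only $c$ for the clock components and only $(c,\zeta,\hat\zeta)$ for the $(\zeta,\hat\zeta)$ components. Approximate $a_1(c)Y(y)$ uniformly on the ball by a tanh sum $O$.

The unit circle is a hyperbolic periodic orbit of the clock, so it persists under $C^1$-small perturbations. The new clock thus has a periodic point $c_*$ near $1$, whose period $\nu$ is near $1$. Put $Z=\nu\tilde W$. Under $\dot z=-\nu z+Z(z)$, the clock started at $c_*$ has period exactly $1$, whatever the registers do.

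Flows and their first derivatives depend continuously on the vector field in the $C^1$ topology. So, for good enough approximations, the time-one map of the registers with $c(0)=c_*$ satisfies the hypotheses of Lemma~\ref{orbit}, and
\begin{equation}\label{read}
\Big|\int_0^1O(z(t))\,dt-Y(y(0))\Big|\le\frac12\qquad\text{for all }z(0)\in\{c_*\}\times\mathcal X .
\end{equation}

Let $z_0^\pi(p)$ have clock $c_*$ and registers $X_0^\pi(p)$. This map is $C^r$, and at each integer time $k$ the state has clock $c_*$ and registers $X_k^\pi(p)$. Property (i) follows from Eq.~\ref{read}, Lemma~\ref{orbit}(i) and Lemma~\ref{code}(ii). The maps $Z$, $O$ and $X\mapsto(q,\hat q)$ are Lipschitz. So (ii) follows, for large $C_0$, from Lemma~\ref{orbit}(iii) and Gronwall's inequality on each interval $[l,l+1]$.
\end{proof}

\subsection*{Proof of Theorem 1}

\begin{proof}
Parts 1 and 2 use only a few properties of the target, which we list for later use. Let $D\subset\R^d$ be compact and let $x:[0,\infty)\times D\to\R^n$. We say that $x$ has \emph{at most exponential sensitivity} if for every $\epsilon'>0$ there are $\delta,L>0$ such that, for all $t\ge0$ and $p,p'\in D$,
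\begin{equation}\label{sens}
|p-p'|\le\delta e^{-Lt}\quad\Longrightarrow\quad|x(t,p)-x(t,p')|\le\epsilon' .
\end{equation}
We assume this, and that $x$ is $C^1$ in $t$. We also assume that $\eta>0$ and that $\tilde F:\R^n\to\R^n$ and $u_0:D\to\R^n$ are Lipschitz maps with
\begin{equation}\label{hyp}
|\partial_tx-\tilde F(x)|\le\eta,\qquad \epsilon\Lip(\tilde F)\le\eta,\qquad |u_0(p)-x(0,p)|\le\epsilon/2 .
\end{equation}

Part 1. We choose the program. Take $\delta$ and $L$ from Eq.~\ref{sens} with $\epsilon'=\epsilon/8$. Enlarge $L$ and shrink $\delta$ so that $L\ge\Lip(\tilde F)$ and $\delta\Lip(u_0)\le\epsilon/16$. Choose $\tau>0$ with
\[
L\tau\le1/8,\qquad 8\eta C_0\tau\le\epsilon/16 .
\]
For a program $\pi$, let $u^\pi(t,p)$ solve
\begin{equation}\label{out}
\dot u=\tilde F(u)+4\eta\,o^\pi(t/\tau,p/\delta),\qquad u(0)=u_0(p),
\end{equation}
and let $\mathcal E^\pi=u^\pi-x$ be its error.

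Suppose that $\pi$ and $\pi'$ agree below level $k$, and that $\theta_k(p/\delta)$ and $\theta_k(p'/\delta)$ lie in a common cell. By Eq.~\ref{expand}, $|p-p'|\le\delta2^{-k}\le\delta e^{-Lk\tau}$. Hence $|x(k\tau,p)-x(k\tau,p')|\le\epsilon/8$. Gronwall's inequality and Lemma~\ref{circuit}(ii) give
\[
|u^\pi(k\tau,p)-u^{\pi'}(k\tau,p')|\le\delta\Lip(u_0)+4\eta C_0\tau\int_0^ke^{L\tau(k-t)}\,2^{t-k}\,dt\le\frac\epsilon8,
\]
because the integral is at most $1/(\ln2-\frac18)<2$. Therefore
\begin{equation}\label{predict}
|\mathcal E^\pi(k\tau,p)-\mathcal E^{\pi'}(k\tau,p')|\le\epsilon/4 .
\end{equation}

We now define $\pi$ level by level. Given $\pi_0,\dots,\pi_{k-1}$, let $\pi'$ be any program that starts with them. For each cell $Q$ that contains $\theta_k(p_Q/\delta)$ for some $p_Q\in D$, fix one such $p_Q$. Put $\pi_k(Q)_i=-1$ if $\mathcal E_i^{\pi'}(k\tau,p_Q)>0$, and $\pi_k(Q)_i=1$ otherwise. On the remaining cells $\pi_k$ is arbitrary.

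Let $\pi$ be the resulting program and write $\mathcal E=\mathcal E^\pi$. Suppose that $|\mathcal E_i(k\tau,p)|>\epsilon/4$. By Eq.~\ref{predict}, every cell $Q\ni\theta_k(p/\delta)$ then has $\pi_k(Q)_i=-\operatorname{sign}\mathcal E_i(k\tau,p)$. Lemma~\ref{circuit}(i) yields
\begin{equation}\label{push}
\operatorname{sign}\big(\mathcal E_i(k\tau,p)\big)\int_{k\tau}^{(k+1)\tau}4\eta\,o_i^\pi(t/\tau,p/\delta)\,dt\le-2\eta\tau .
\end{equation}

Part 2. We bound the error. Fix $p\in D$. We prove by induction that $|\mathcal E(k\tau)|\le\epsilon/2$, which holds for $k=0$. As long as $|\mathcal E|\le\epsilon$, Eq.~\ref{hyp} gives
\begin{equation}\label{drift}
|\dot{\mathcal E}-4\eta\,o^\pi(t/\tau,p/\delta)|\le\epsilon\Lip(\tilde F)+\eta\le2\eta,
\end{equation}
and so $|\dot{\mathcal E}|\le6\eta C_0$. Thus, if $|\mathcal E(k\tau)|\le\epsilon/2$, the error moves by at most $\epsilon/16$ on $[k\tau,(k+1)\tau]$, and Eq.~\ref{drift} holds on this whole interval.

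A coordinate with $|\mathcal E_i(k\tau)|\le\epsilon/4$ therefore ends the interval with modulus below $\epsilon/2$. A coordinate with $|\mathcal E_i(k\tau)|>\epsilon/4$ keeps its sign, and Eqs.~\ref{push} and~\ref{drift} give $|\mathcal E_i((k+1)\tau)|\le|\mathcal E_i(k\tau)|$. This completes the induction, and
\begin{equation}\label{done}
|u^\pi(t,p)-x(t,p)|\le9\epsilon/16\qquad(t\ge0,\ p\in D).
\end{equation}

Part 3. We assemble the network, first for (b). Take $d=n$ and $u_0(p)=p$. The field $F$ is Lipschitz on the compact set $\Omega$, so Eq.~\ref{sens} holds by Gronwall's inequality. After decreasing $\epsilon$, Eq.~\ref{hyp} holds too. The function $u^\pi$ is the first component of the solution of
\[
\dot u=-\nu_1u+f(u)+4\eta\,O(z),\qquad \dot z=\frac{-\nu z+Z(z)}\tau,\qquad (u,z)(0)=\big(u_0(p),\,z_0^\pi(p/\delta)\big).
\]
This system has the form of Eq.~\ref{add}. Let $N_0$ be twice the width of $(Z,O)$. Lemma~\ref{embed} realizes the system by an LTC RNN with $N_0+2J$ hidden units. Its initialization is a linear image of $(u_0(p),z_0^\pi(p/\delta))$, so it is $C^r$. By Eq.~\ref{done}, the network $\epsilon$-tracks $x$.

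Choose $\omega$ in Lemma~\ref{embed} so that $\omega N_0|u|\le\eta$ on $\Omega$. Then Eq.~\ref{arb} gives the last claim of (b), with $C_*=4C_0+2$.

Part (a) is the case $\tilde F(x)=-x$, $J=0$, $\eta=1+\max_\Omega|F(x)+x|$.
\end{proof}

The same argument identifies all families of curves that LTC networks can follow forever.

\begin{theorem}\label{closure}
Let $D\subset\R^d$ be compact, let $r\ge1$, and let $x:[0,\infty)\times D\to\R^n$. The following are equivalent.
\begin{enumerate}
\item[(1)] For every $\epsilon>0$, some LTC RNN with a Lipschitz initialization $\epsilon$-tracks $x$.
\item[(2)] The family $x$ is bounded, the curves $x(\cdot,p)$ are uniformly equicontinuous on $[0,\infty)$, and $x$ has at most exponential sensitivity.
\item[(3)] For every $\epsilon>0$, some LTC RNN with a $C^r$ initialization and $N_0(d,n,r)$ hidden units $\epsilon$-tracks $x$.
\end{enumerate}
\end{theorem}

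\begin{proof}
Clearly (3) implies (1). The trajectories of a network with a Lipschitz initialization stay in an invariant cube, on which the vector field is bounded and Lipschitz. So $u$ and $\partial_tu$ are bounded, and $|u(t,p)-u(t,p')|\le Ce^{Lt}|p-p'|$ for some $C$ and $L$. Thus $u$ has the three properties in (2). Each of them passes to uniform limits, so (1) implies (2).

Assume (2). For small $\vartheta>0$, the average $\tilde x(t,p)=\vartheta^{-1}\int_t^{t+\vartheta}x(t',p)\,dt'$ is uniformly close to $x$, so it suffices to track $\tilde x$. This family is bounded, is $C^1$ in $t$ with bounded derivative, and has at most exponential sensitivity. In particular $\tilde x(0,\cdot)$ is continuous, and hence within $\epsilon/2$ of a polynomial map $u_0$ on $D$. Eq.~\ref{hyp} holds for $\tilde x$ with $\tilde F(x)=-x$ and a large $\eta$. Parts 1 and 2, followed by Lemma~\ref{embed} as in Part 3, give (3).
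\end{proof}

REMARKS. In Theorem~\ref{main}(a), the hidden circuit can be taken to be the same for all targets and accuracies, up to a common factor in its capacitances. The target enters through this factor, the parameters of the output units and the initialization. Eq.~\ref{add} becomes a classical CTRNN in the variables $u$, $c_j\cdot u$ and $c_j\cdot z$, so the approximation results hold for CTRNNs as well.

These are results on expressivity for systems without inputs. They give no training method and no useful value of $N_0$. The initialization stores information about the entire future of the target and must be exact. If it is known to $b$ bits, Gronwall's inequality guarantees tracking for a time that grows linearly in $b$. After that time, the bound on $|\dot u-F(u)|$ in Theorem~\ref{main}(b) still holds if the rounding affects only the $N_0$ added units.

\section{Bounds on the initialization and rate of an LTC RNN}

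The finite-time theorems initialize the hidden units by an affine function of $p$. In this section we show that such an initialization does not suffice on $[0,\infty)$, and that Theorem~\ref{main} fails for $r=\infty$. Both statements hold for networks of any size. The argument compares metric entropies, in the manner of Vitushkin's theorem on superpositions \citep[see][]{kt}.

Let $n\ge2$ and $D=[-1,1]^n$, and write $x=(x',x_n)$. For an integer $s\ge1$, let $\mathcal G_s$ be the set of $C^{s+1}$ functions $g:\R^{n-1}\to\R$ that are $2$-periodic in each variable and satisfy $\sup|g|<\frac18$. It is an open subset of a Banach space. For $g\in\mathcal G_s$, define the $C^s$ system
\begin{equation}\label{bist}
\dot x'=-x',\qquad \dot x_n=-\nabla g(x')\cdot x'+y-y^3,\qquad\text{where }y=x_n-g(x').
\end{equation}
Then $\dot y=y-y^3$. So the system has two sinks, whose basins are separated by the graph of $g$. Its flow $x_g(t,p)$ is bounded on $[0,\infty)\times D$, and Theorem~\ref{main} applies to it.

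The \emph{rate} of a network with initialization $h$ is the Lipschitz constant of its vector field on $[-R,R]^{n+N}$, where $R$ is the largest of $\sup_D|h|$ and all $|V_{Leak_i}|$ and $|E_{ij}|$. It is finite whenever $h$ is continuous.

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(a)] For every $g$ outside a meagre subset of $\mathcal G_s$ and every $r\ge1$, an LTC RNN with a $C^r$ initialization that $\frac18$-tracks $x_g$ has rate at least
\[
\frac{n-1}{n}\cdot\frac r{s+1}.
\]
In particular, no LTC RNN with a $C^\infty$ initialization $\frac18$-tracks $x_g$.
\item[(b)] There is a real-analytic $g$ such that no LTC RNN with an affine initialization $\frac18$-tracks $x_g$.
\end{enumerate}
\end{theorem}

We first show that a coarse view of the flow up to time $T$ determines $g$ to exponential precision.

\begin{lemma}\label{sep}
If $g,\tilde g\in\mathcal G_s$ and $|x_g-x_{\tilde g}|\le\frac38$ on $[0,T]\times D$, then $\sup|g-\tilde g|\le e^{-T}$.
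\end{lemma}

\begin{proof}
Suppose that $\Delta=|g(p')-\tilde g(p')|>e^{-T}$ for some $p'\in[-1,1]^{n-1}$. Start both systems at $(p',g(p'))\in D$. In the first system $y$ stays $0$, so $|x_n(T)|<\frac18$. In the second,
\[
y(T)^2=\frac{\Delta^2e^{2T}}{1-\Delta^2+\Delta^2e^{2T}}\ge\frac12,
\]
so $|x_n(T)|>2^{-1/2}-\frac18$. The two solutions differ by more than $2^{-1/2}-\frac14>\frac38$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
(a) Fix integers $N,r,R_0$ and positive rationals $R,\lambda$ with
\begin{equation}\label{slow}
\frac{\lambda n}r<\frac{n-1}{s+1}.
\end{equation}
Let $\mathcal N$ be the class of initialized networks with $N$ hidden units such that:
\begin{itemize}
\item all parameters, all $1/C_{m_i}$ and the $C^r(D)$ norm of $h$ are at most $R_0$ in modulus;
\item $h$ and all leak and reversal potentials are bounded by $R$;
\item the vector field is $\lambda$-Lipschitz on $[-R,R]^{n+N}$.
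\end{itemize}
There are countably many such classes. The Lipschitz constant of a smooth field on $[-R,R]^{n+N}$ is continuous in $R>0$, so every network that violates the bound in (a) belongs to one of them. It suffices to show that the set $\mathcal T$ of all $g$ for which some member of $\mathcal N$ $\frac18$-tracks $x_g$ is nowhere dense. Below, $C$ may depend on $\mathcal N$, and $T\ge1$.

The cube $[-R,R]^{n+N}$ is invariant for all members of $\mathcal N$, and on it the vector field is Lipschitz in the parameters. If two members have parameter vectors $\mathbf w,\tilde{\mathbf w}$ and initializations $h,\tilde h$, Gronwall's inequality gives
\begin{equation}\label{gron}
|u-\tilde u|\le e^{\lambda T}\Big(\sup_D|h-\tilde h|+CT|\mathbf w-\tilde{\mathbf w}|\Big)\qquad\text{on }[0,T]\times D.
\end{equation}
For $0<\rho<1$, a bounded subset of $C^r(D)$ can be covered by $\exp(C\rho^{-n/r})$ sets of diameter at most $\rho$ in the supremum norm \citep{kt}. The parameters range over a bounded set of finite dimension. Hence $\mathcal N$ splits into at most $\exp(Ce^{\lambda nT/r})$ parts, on each of which the right side of Eq.~\ref{gron} is at most $\frac18$. By Lemma~\ref{sep}, $\mathcal T$ is covered by that many sets of diameter at most $e^{-T}$ in the supremum norm. So is its closure.

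Now take any ball in $\mathcal G_s$. To its center we may add any subset of a family of disjoint periodic bumps of height $2e^{-T}$ and width $C'e^{-T/(s+1)}$. If $C'$ and then $T$ are large enough, all these functions lie in the ball. Thus the ball contains $\exp(c\,e^{(n-1)T/(s+1)})$ functions at mutual distance greater than $e^{-T}$, with $c>0$ independent of $T$. By Eq.~\ref{slow}, this exceeds the number of covering sets when $T$ is large. So the closure of $\mathcal T$ contains no ball.

A $C^\infty$ initialization is $C^r$ for every $r$, so a tracking network with such an initialization would have infinite rate.

(b) Consider the Banach space of functions $g(x')=\sum_{k\ge1}g_k\cos(\pi kx_1)$ with finite norm $\sum_ke^k|g_k|$. These functions are real-analytic. We work in the open subset where $\sup|g|<\frac18$.

Define the classes $\mathcal N$ as before, with $r=1$, affine $h$ and arbitrary rational $\lambda>0$. Now $h$ also ranges over a bounded set of finite dimension. So the closure of $\mathcal T$ is covered by $e^{CT}$ sets of diameter at most $e^{-T}$ in the supremum norm.

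For large $T$, a given ball with center $g$ contains all the functions
\[
g+\sum_{1\le k\le T/4}t_k\cos(\pi kx_1),\qquad t_k\in3e^{-T}\Z,\quad|t_k|\le e^{-T/2}.
\]
There are at least $e^{cT^2}$ of them. A cosine coefficient is at most twice the supremum norm, so their mutual distances exceed $e^{-T}$. Each $\mathcal T$ is therefore nowhere dense, and Baire's theorem provides a $g$ outside all of them.
\end{proof}

\section{Conclusions}

LTC networks of a size that depends only on the dimension and on $r$ approximate every bounded flow for all time, from a $C^r$ initialization. More generally, they approximate exactly those families of curves that are bounded, uniformly equicontinuous and at most exponentially sensitive. Every finite $r$ can be reached, at the price of a rate that in general grows at least linearly in $r$, while affine and $C^\infty$ initializations fail. The smallest sufficient number of hidden units, and whether it can be made independent of $r$, remain open.

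\end{document}
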